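# Sharp Bounds on the Convergence Rate of Genetic Algorithms for Linear Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the infinite-population genetic algorithm with proportional selection on a nonnegative linear function of $n$ bits. The initial population is arbitrary, except that each optimal bit has frequency at least $\delta$. Rabinovich and Wigderson proved that relative error $\epsilon$ is reached in $O(\frac n\epsilon\log\frac1{\delta\epsilon})$ generations if the algorithm is modified to perform about $\log_2(n/\epsilon)$ rounds of bitwise independent mating in every generation. We remove the modification and determine the worst-case time, which is $\Theta(\frac n\epsilon\log\frac1\delta)$, with leading constant 1 (for natural logarithms) as $\epsilon,\delta\to0$. For one-point crossover, again with one mating per generation, we prove a bound of $n/\epsilon$ up to logarithmic factors. When fitness varies by at most a factor of 2, and $\epsilon,\delta$ are small, the worst case for that operator is $\Theta(\frac n\epsilon\log\frac n\delta)$.

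## 1. INTRODUCTION

A genetic algorithm (GA) improves a population of candidate solutions by alternating two operators. The mating operator $M$ recombines random pairs of solutions, and the fitness operator $W$ reweights each solution in proportion to its quality. Even for linear fitness the rate of progress is not evident. Selection acts on whole strings, so a good bit that happens to occur in poor strings may lose ground before mating moves it elsewhere.

Rabinovich and Wigderson [14] overcame this difficulty by repeating the mating step until the correlations become negligible. Their Theorem 3.9 concerns the system $p(t+1)=WM^rp(t)$, where $M$ is bitwise independent mating and $r\ge4+\log_2(n/\epsilon)$. If all initial bit frequencies lie in $[\delta,1-\delta]$, the average fitness reaches $1-\epsilon$ times the maximum within $c\frac n\epsilon\log\frac1{\delta\epsilon}$ generations, where $c\le70$. The unmodified system, $r=1$, is analyzed there only for $f(s)=\sum s_i$ and a symmetric population. They also note an analogue for one-point crossover, for which their argument calls for $r$ of order $n\log(n/\epsilon)$.

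We know of no later improvement of this theorem. Kirzhner and Lyubich [8] proved convergence to equilibrium under additive selection, though not, to our knowledge, with a time bound uniform in the weights and the initial population. The analyses in [4, 9, 11] take the bits to be independent after each mating. Meir and Parkes [10] allow correlations, and relate the dynamics to multiplicative weights and to the regret of individual genes. The sharp mixing results of [3, 13] concern mating without selection, and the runtime bounds of [5, 12] concern finite populations with mutation.

Our main result (Section 3) is that for $r=1$ and $\epsilon\le1/10$, the worst-case number of generations over all linear functions and all initial populations is

$$\frac n\epsilon\left(\ln\frac1\delta-\ln\ln\frac1\delta+O\Big(1+\epsilon\ln\frac1\delta\Big)\right).$$

The lower bound holds for every $r$, so repeated mating does not improve this expression. For fixed $\delta$, the bound on the total number of matings drops from $O(\frac n\epsilon\log\frac1\epsilon\log\frac n\epsilon)$ to the optimal $O(n/\epsilon)$. The proof never makes the correlations small. It shows that they can cost a good bit only a constant factor of its frequency.

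Section 4 treats one-point crossover, where that factor can be a power of $n$. One mating per generation still suffices for a bound of $n/\epsilon$ up to logarithms, but an extra factor $\log n$ is unavoidable.

Several ingredients come from earlier work. The generalized moments and their behavior under mating are from [14]. The increase of average fitness is Fisher's theorem [6], and the idea of charging $\ln(1/\delta)$ to each position goes back to Haldane [7]. The example in Section 4.3 is modeled on the barriers to gene flow studied by Barton [1] and by Barton and Bengtsson [2].

## 2. SOME DEFINITIONS

A *population* is a probability distribution $p$ on $\{0,1\}^n$. After complementing bits if necessary, a nonnegative linear fitness function has the form

$$f(s)=A+\sum_{i=1}^na_is_i,\qquad A,a_i\ge0.$$

Its maximum $L=A+\sum a_i$ is assumed positive. The fitness operator is $W(p)_s=f(s)p_s/E_p(f)$. For a set $B$ of positions, put $s_B=\prod_{j\in B}s_j$ and $e_B=E_p(s_B)$. We write $e_{ijk}$ for $e_{\{i,j,k\}}$, and so on, even when indices coincide.

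A *mask operator* $M$ draws two independent strings from $p$ and an independent random set $S$ of positions. The offspring copies the first string on $S$ and the second off $S$, and $Mp$ is its distribution. For *bitwise independent mating*, $S$ is a uniformly random subset. For *crossover*, $S=\{1,\dots,c\}$ with $c$ uniform in $\{0,\dots,n\}$.

The system is $p(t+1)=WMp(t)$. Throughout, $e_i(0)\ge\delta$ for all $i$, where $0<\delta\le1/2$. The average fitness $m_t=E_{p(t)}(f)$ thus starts at $m_0\ge\max(A,\delta L)$. Mask operators preserve each $e_i$, so

$$m_{t+1}=m_t(1+v_t),\qquad v_t=\mathrm{Var}_{Mp(t)}(f)/m_t^2.\tag{1}$$

For $0<\epsilon<1$, let $T_\epsilon$ be the least $t$ with $m_t\ge(1-\epsilon)L$.

Our bounds involve the function

$$\omega(\theta)=\max_{x\ge0}\frac x{1+\theta e^x},\qquad\theta>0.$$

Differentiation shows that the maximum is attained at $x=1+\omega$, and that $\omega+\ln\omega=\ln(1/\theta)-1$. Hence $\omega(\theta)>0.278$ for $\theta\le1$, and both $\omega(\delta/16)$ and $\omega(\delta/(1-\delta))$ equal $\ln\frac1\delta-\ln\ln\frac1\delta+O(1)$.

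The letter $C$ denotes absolute constants, which may change from line to line.

## 3. THE BITWISE INDEPENDENT MATING OPERATOR

### 3.1. Basic Facts about the Odds of a Bit

**Definition 1.** *A population has* odds at least $\theta$ *at position $i$ if*

$$E(s_Bs_i)\ge\theta\,E\big(s_B(1-s_i)\big)\quad\text{for every }B\not\ni i.$$

*It has* odds at most $\theta$ *if all the reverse inequalities hold.*

Following [14], call a population *basic* if its bits are independent. A basic population with $e_i<1$ satisfies both conditions with $\theta=e_i/(1-e_i)$.

**Lemma 3.1.** *Every mask operator preserves both conditions. If $p$ has odds at least $\theta$ at $i$, then $W(p)$ has odds at least $\theta e^{a_i/L}$. If $A>0$ and $p$ has odds at most $\theta$, then $W(p)$ has odds at most $\theta e^{a_i/A}$.*

*Proof.* Condition on the mask, and name the parents so that $i\in S$. The two expectations for the offspring are those of $p$ for the set $B\cap S$, each multiplied by $e_{B\setminus S}$. This proves the first statement.

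Write $f=g+a_is_i$. The function $gs_B$ is a nonnegative combination of monomials not involving $s_i$. Also $g\le(1-a_i/L)(g+a_i)$. Therefore

$$E(fs_Bs_i)\ge e^{a_i/L}E(gs_Bs_i)\ge\theta e^{a_i/L}E\big(gs_B(1-s_i)\big)=\theta e^{a_i/L}E\big(fs_B(1-s_i)\big).$$

The last statement follows in the same way from $g+a_i\le e^{a_i/A}g$. ∎

### 3.2. The First Few Generations

A general initial population need not have positive odds. We show that bitwise independent mating creates odds of order $\delta$ in about $\log_2n$ generations, however strong the selection is meanwhile. For this operator, directly from the definition (or [14, Proposition 3.4]),

$$e_B(Mp)=2^{-|B|}\sum_{K\subseteq B}e_K(p)\,e_{B\setminus K}(p).\tag{2}$$

In this subsection we add a position 0 with $s_0\equiv1$ and $a_0=A$, so that $f=\sum_{j=0}^na_js_j$. Fix a position $i\ge1$.

**Lemma 3.2.** *We have $e_i(2)\ge\frac14e_i(0)$, and $e_{ij}(2)\ge\frac18e_i(0)e_j(2)$ for all $0\le j\le n$.*

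*Proof.* Let $p$ have average fitness $m>0$. Denote the moments of $p$, $Mp$ and $p'=WMp$ by $e$, $e^+$ and $e'$. Put $\tau_{jk}=\frac12e_{jk}$ for $j\ne k$, and $\tau_{jj}=e_j$. For all $j,k$,

$$e^+_{ik}\ge\tfrac12e_ie_k,\qquad e^+_{jk}\le\tau_{jk}+\tfrac12e_je_k,\qquad e^+_{ijk}\ge\tfrac12e_i\tau_{jk}+\tfrac14e_je_{ik}.\tag{3}$$

The first two inequalities are immediate from (2). The third has three cases.

- If $i,j,k$ are distinct, the left side is $\frac14(e_{ijk}+e_ie_{jk}+e_je_{ik}+e_ke_{ij})$, and the right side consists of its two middle terms.
- If $\{i,j,k\}=\{i,l\}$ with $l\ne i$, the left side is $\frac12(e_{il}+e_ie_l)$. The right side is $\frac12e_ie_l+\frac14e_le_{il}$, or $\frac14e_ie_{il}+\frac14e_ie_l$, or $\frac12e_ie_{il}$, according as $(j,k)$ is $(l,l)$, $(l,i)$ or $(i,l)$.
- If $i=j=k$, the inequality reads $e_i\ge\frac34e_i^2$.

Let $\tau_j=\sum_ka_k\tau_{jk}$ and $\varphi(p)=E_p(fs_i)/m$. Multiplying (3) by $a_k$ and summing over $k$ gives

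$$e_i'\ge\tfrac12e_i,\qquad me'_j\le\tau_j+\tfrac12me_j,\qquad me'_{ij}\ge\tfrac12\big(e_i\tau_j+\varphi(p)\cdot\tfrac12me_j\big).$$

In particular,

$$e'_{ij}\ge\tfrac12\min\big(e_i,\varphi(p)\big)\,e'_j.\tag{4}$$

Next, $\tau=\sum_ja_j\tau_j$ is at least $\frac12E_p(f^2)\ge\frac12m^2$. Hence

$$\varphi(p')=\frac{\sum_ja_je'_{ij}}{\sum_ja_je'_j}\ge\frac{e_i\tau/2}{\tau+m^2/2}\ge\frac{e_i}4.$$

Thus $e_i(1)\ge e_i(0)/2$ and $\varphi(p(1))\ge e_i(0)/4$. Now apply $e_i'\ge e_i/2$ and (4) to $p(1)$. ∎

**Lemma 3.3.** *For all $t\ge2$ and $B\subseteq\{0,\dots,n\}$,*

$$e_{B\cup\{i\}}(t)\ge g_t(|B|)\,e_B(t),\qquad\text{where } g_t(x)=\frac{e_i(0)}8\big(1-2^{2-t}(x-1)\big).$$

*Proof.* For $t=2$ this is Lemma 3.2, since $g_2(x)\le0$ for $x\ge2$. Assume it for $p=p(t)$. If $i\notin F$, then (2) gives

$$e_{F\cup\{i\}}(Mp)=2^{-|F|}\sum_{K\subseteq F}e_{K\cup\{i\}}e_{F\setminus K}\ge2^{-|F|}\sum_{K\subseteq F}g_t(|K|)\,e_Ke_{F\setminus K}=g_t(|F|/2)\,e_F(Mp).$$

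The last equality follows by pairing $K$ with $F\setminus K$, because $g_t$ is affine. The resulting inequality also holds if $i\in F$, as $g_t\le1$ on $[0,\infty)$.

Take $F=B\cup\{j\}$, multiply by $a_j/m_t$, and sum over $j$. Since $g_t$ is decreasing, we obtain the assertion at time $t+1$ with the factor $g_t((|B|+1)/2)=g_{t+1}(|B|)$. ∎

Taking $B=\varnothing$, we see that no good bit ever falls below one eighth of its initial frequency.

### 3.3. The Rate of Convergence

**Theorem 3.4.** *Let $M$ be bitwise independent mating, and let $t_0=3+\lceil\log_2n\rceil$. For every $t>t_0$ and every $i$,*

$$1-e_i(t)\le\frac1{1+\frac\delta{16}e^{a_i(t-t_0)/L}},\qquad 1-\frac{m_t}L\le\frac{n\,\omega(\delta/16)}{t-t_0}.$$

*Consequently,*

$$T_\epsilon\le\frac n\epsilon\,\omega(\delta/16)+\log_2n+5.$$

*Proof.* By Lemma 3.3, $e_{B\cup\{i\}}(t_0)\ge\frac\delta{16}e_B(t_0)$ for all $B\subseteq\{1,\dots,n\}$. So $p(t_0)$ has odds at least $\delta/16$ at every position. Iterating Lemma 3.1 and then taking $B=\varnothing$ gives the first inequality. The second follows from $1-m_t/L=\sum_i(a_i/L)(1-e_i(t))$ and the definition of $\omega$, applied with $x=a_i(t-t_0)/L$. ∎

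The other half of Lemma 3.1 gives a matching lower bound.

**Theorem 3.5.** *Let $\epsilon\le1/10$ and $w=\omega(\delta/(1-\delta))$. Let $p(0)$ be basic, with all $e_i=\delta$. There is a linear function with $A\ge L/2$ such that, for any mask operator and any number of matings per generation,*

$$T_\epsilon\ge\frac{nw}\epsilon-n(1+w)\ge\frac{nw}{2\epsilon}.$$

*Proof.* Take all $a_i=1$ and $A=L-n$, where $L=nw/(\epsilon(1+w))$. Since $w>0.278$, we have $L\ge2n$. Put $\theta=\delta/(1-\delta)$. For $t<A(1+w)$, Lemma 3.1 gives

$$1-\frac{m_t}L\ge\frac nL\cdot\frac1{1+\theta e^{t/A}}>\frac nL\cdot\frac1{1+\theta e^{1+w}}=\frac nL\cdot\frac w{1+w}=\epsilon.$$

Thus $T_\epsilon\ge A(1+w)$, and both stated bounds follow. ∎

**Corollary 3.6.** *For bitwise independent mating and $\epsilon\le1/10$, the maximum of $T_\epsilon$ over all $f$ and $p(0)$ is $\Theta(\frac n\epsilon\ln\frac1\delta)$. More precisely, it equals*

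$$\frac n\epsilon\left(\ln\frac1\delta-\ln\ln\frac1\delta+O\Big(1+\epsilon\ln\frac1\delta\Big)\right).\qquad∎$$

If $p(0)$ is basic, Section 3.2 is not needed. The proof of Theorem 3.4 then gives $T_\epsilon\le\lceil nw/\epsilon\rceil$ for every mask operator, and Theorem 3.5 shows that the constant $w$ is exact as $\epsilon\to0$.

### 3.4. Two Further Remarks

For $f(s)=\sum s_i$, Theorem 3.4 gives $m_t\ge n-\epsilon$ once $t\ge t_0+n\ln(16n/(\delta\epsilon))$. For fixed $\delta$ this is $n\ln(n/\epsilon)+O(n)$. It closes the factor of 2 between Theorems 3.6 and 3.8 of [14], and does not require a symmetric population.

Second, the proof in [14] uses only the effect of $M$ on bit expectations and covariances. These two properties alone already give the optimal order with $r=1$, though not the optimal constant.

**Proposition 3.7.** *Suppose $M$ preserves each $e_i$ and multiplies each $\mathrm{Cov}(s_i,s_j)$, $i\ne j$, by $1-\rho$, where $0<\rho\le1$. Then $m_t\ge L(\rho\delta)^{n/(\rho t)}$ for all $t\ge1$.*

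*Proof.* Fix $i$. Let $F_u$ and $G_u$ be the values of $E(f\mid s_i=1)$ in $p(u)$ and $Mp(u)$, and let $K_u=m_u+a_i(1-e_i(u))$. Then

$$G_u=(1-\rho)F_u+\rho K_u,\qquad F_{u+1}\ge G_u,\qquad e_i(u+1)=e_i(u)G_u/m_u,$$

where the inequality is Cauchy–Schwarz. By concavity of the logarithm, $\rho\ln(K_u/G_u)\le(1-\rho)\ln(G_u/G_{u-1})$ for $u\ge1$. Also $G_0\ge\rho K_0\ge\rho\delta L$, $G_u\le L$, and $\sum_{u<t}\ln(G_u/m_u)\le\ln(1/\delta)$. Summing,

$$\sum_{u<t}\ln\frac{K_u}{m_u}\le\ln\frac1\rho+\frac{1-\rho}\rho\ln\frac1{\rho\delta}+\ln\frac1\delta=\frac1\rho\ln\frac1{\rho\delta}.$$

Now sum over $i$, using $\prod_i\big(1+a_i(1-e_i(u))/m_u\big)\ge L/m_u\ge L/m_t$. ∎

## 4. THE CROSSOVER OPERATOR

In this section $M$ is crossover and $N=n+1$. Different pairs of positions are now separated at very different rates, so neither Lemma 3.3 nor Proposition 3.7 applies.

### 4.1. Some Preliminaries

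We take the cut to be $c=\lfloor U\rfloor$, with $U$ uniform on $[0,N)$. Fix a position $i$. Let $R(U)$ be the side of the cut not containing $i$: it is $\{j>U\}$ if $U\ge i$, and $\{j\le U\}$ otherwise. A position $j\ne i$ belongs to $R(U)$ when $U$ falls between $i$ and $j$, which has probability $\rho_j=|i-j|/N$.

**Definition 2.** *The* lineage *of position $i$ is the sequence of strings $X_0,X_1,\dots$ in which $X_{t+1}$ is obtained from $X_t$ by overwriting the positions of $R(U_t)$ with those of a* donor *$Y_t\sim p(t)$. All cuts and donors are independent of each other and of $X_0$.*

**Claim 4.1.** *Let $X_0$ be distributed as $p(0)$ conditioned on $s_i=b$. Then*

$$\Pr_{p(t)}(s_i=b)=\Pr_{p(0)}(s_i=b)\cdot E\prod_{u=1}^t\frac{f(X_u)}{m_{u-1}}.$$

*Proof.* Consider the restriction of $p(u)$ to $\{s_i=b\}$, as an unnormalized measure. The operator $M$ moves it by one step of the lineage, and $W$ then multiplies it by $f/m_u$. ∎

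Put

$$\sigma_t(c)=\mathrm{Var}_{p(t)}\Big(\sum_{j\le c}a_js_j\Big)+\mathrm{Var}_{p(t)}\Big(\sum_{j>c}a_js_j\Big),\qquad\kappa_t=\frac{v_t}{1+v_t}=1-\frac{m_t}{m_{t+1}},\qquad D=1+\ln\frac L{m_0}.$$

**Claim 4.2.** *We have $\frac1N\sum_{c=0}^n\sigma_t(c)=v_tm_t^2$ and $1+\sum_{t\ge0}\kappa_t\le D$.*

*Proof.* Given the cut $c$, the fitness of the offspring has mean $m_t$ and variance $\sigma_t(c)$. The second statement follows from $\kappa_t\le\ln(m_{t+1}/m_t)$. ∎

### 4.2. An Upper Bound

Fix $T\ge1$ and $\Lambda\ge1$, and start the lineage from the string whose only 1 is at $i$. Define

$$y_t=\frac1{m_t}\sum_{j\ne i}a_j\big(X_{t,j}-e_j(t)\big)\ge-1,\qquad\ell(y)=\max\{\ln(1+y),-\Lambda\},$$

$$J_i=-\ln E\exp\sum_{t=1}^T\ell(y_t).$$

The quantity $J_i$ measures what bit $i$ loses because of the other bits in its lineage. We bound it independently of $T$ by a change of measure, which makes cuts near $i$ more frequent when the lineage is poor and less frequent when it is good.

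Let $\gamma=8\Lambda$, $\beta=1/(12\gamma)$ and $\eta=1/62$. Call a cut *near* if $|U-i|\le\beta N$. A uniform cut is near with some probability $\nu\in[\beta,2\beta]$. Put $\lambda_0=0$ and $\lambda_t=\min(\gamma y_t,1-\eta)$ for $t\ge1$.

In the *steered* lineage, the conditional density $q_t$ of $U_t$ given the past, relative to the uniform distribution, is $1-\lambda_t$ on near cuts and $1+\lambda_t\nu/(1-\nu)$ on the others. The donor $Y_t\sim p(t)$ remains independent of the past and of $U_t$. Since $|\lambda_t|\le\gamma$ and $\nu\le1/(6\gamma)$,

$$\eta\le q_t\le2\gamma,\qquad\text{and}\qquad q_t\le2\ \text{ if }y_t\ge0.\tag{5}$$

Position $j\ne i$ is overwritten with conditional probability $\rho_j(1-\lambda_t+\lambda_tw_j)$, where $w_j=(1-\beta/\rho_j)_+/(1-\nu)$. We write $E^*$ for expectation in the steered lineage.

**Claim 4.3.** *If $y\ge-1$ and $\lambda=\min(\gamma y,1-\eta)$, then*

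$$\ell(y)-(1-\lambda)y\ge\frac{\lambda^2}{2\gamma}+2\cdot\mathbf 1\{y>59\}-\eta(y-62)_+.$$

*Proof.* Considering $y\ge-1/2$ and $y<-1/2$ separately gives $\ell(y)\ge y-\gamma y^2/2$. This settles the case $y\le(1-\eta)/\gamma$. For larger $y$, $\lambda$ is constant and the left side is the concave function $\ln(1+y)-\eta y$. It is at least $3-\eta(y-62)_+$ for $y\ge59$, and concavity covers the interval in between. ∎

We need some more notation. Put

$$\phi_t=\frac1{m_t}\sum_{j\ne i}w_ja_j\big(X_{t,j}-e_j(t)\big),\qquad\Psi_t=\sum_{j\ne i}\frac{a_jX_{t,j}}{\rho_j}.$$

Let $d(c,i)$ be $c+1-i$ for $c\ge i$ and $i-c$ for $c<i$. The cut $c$ overwrites only positions at distance at least $d(c,i)$ from $i$. Finally, put

$$P_i=\frac{E^*\Psi_{T+1}}{m_T}+\sum_{t=1}^{T-1}\kappa_t\frac{E^*\Psi_{t+1}}{m_t},\qquad Q_i=4\gamma\sum_{t=0}^{T-1}\sum_{c=0}^n\frac{\sigma_t(c)}{d(c,i)\,m_tm_{t+1}}.$$

**Lemma 4.4.** $J_i\le P_i+Q_i+3\gamma\sum_{t=1}^TE^*\phi_t^2$.

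*Proof.* Given the past, $E^*\ln q_t(U_t)\le E^*q_t(U_t)-1=\lambda_t^2\nu/(1-\nu)$. Changing the measure and applying Jensen's inequality, we get

$$-J_i\ge E^*\sum_{t=1}^T\big(\ell(y_t)-2\nu\lambda_t^2\big).\tag{6}$$

The conditional mean of $(\Psi_{t+1}-\Psi_t)/m_t$ is $-(1-\lambda_t)y_t-\lambda_t\phi_t$. Summation by parts and $\Psi_1\ge0$ give

$$E^*\sum_{t=1}^T\big((1-\lambda_t)y_t+\lambda_t\phi_t\big)\ge-P_i.\tag{7}$$

Next we control large values of $y_t$. Let $G_t=\sum_{j\in R(U_t)}a_jY_{t,j}$ be the weight copied at step $t$. Mark the bits copied at this step if $y_t>59$ or $G_t>2m_t$. Unmarked weight is added only when the total weight off position $i$ is at most $60m_t$, and then at most $2m_t$ is added. As $m_t$ is nondecreasing, the unmarked weight off $i$ in $X_t$ is always at most $62m_t$. So $m_t(y_t-62)_+$ is at most the marked weight in $X_t$.

By (5), a bit copied into position $j$ stays there for at most $1/(\eta\rho_j)$ generations in conditional expectation. Therefore

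$$\eta E^*\sum_{t=1}^T(y_t-62)_+\le\sum_{t=0}^{T-1}E^*\Big[\big(\mathbf 1\{y_t>59\}+\mathbf 1\{G_t>2m_t\}\big)\sum_{j\in R(U_t)}\frac{a_jY_{t,j}}{\rho_jm_{t+1}}\Big].$$

If $y_t>59$, then $t\ge1$, and the inner sum has conditional mean at most 2 by (5). For the second indicator, fix the cut $c$. The inner sum is at most $NG_t/(d(c,i)m_{t+1})$. Since $EG_t\le m_t$, the event $G_t>2m_t$ implies $G_t\le2(G_t-EG_t)^2/m_t$, and the latter has mean at most $2\sigma_t(c)/m_t$. The cut $c$ has conditional probability at most $2\gamma/N$. Hence

$$\eta E^*\sum_{t=1}^T(y_t-62)_+\le2E^*\sum_{t=1}^T\mathbf 1\{y_t>59\}+Q_i.\tag{8}$$

Combining (6), Claim 4.3, (7) and (8),

$$-J_i\ge E^*\sum_{t=1}^T\Big(\frac{\lambda_t^2}{2\gamma}-2\nu\lambda_t^2-\lambda_t\phi_t\Big)-P_i-Q_i.$$

It remains to use $\lambda\phi\le\nu\lambda^2+\phi^2/(4\nu)$, together with $3\nu\le1/(2\gamma)$ and $1/(4\nu)\le3\gamma$. ∎

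**Lemma 4.5.** $\sum_{i=1}^n(P_i+Q_i)\le C\gamma Dn\ln N$.

*Proof.* Decompose according to the last step at which $j\ne i$ was overwritten. By (5),

$$E^*X_{t+1,j}\le\sum_{k=0}^t2\gamma\rho_j(1-\eta\rho_j)^ke_j(t-k).$$

For fixed $j$, each distance $d=|i-j|$ arises from at most two positions $i$. Summing over the $n$ lineages,

$$\sum_iE^*\Psi_{t+1}\le4\gamma\sum_{k=0}^tm_{t-k}\sum_{d=1}^n\Big(1-\frac{\eta d}N\Big)^k\le C\gamma m_tn\ln N.$$

Claim 4.2 now bounds $\sum_iP_i$. For $\sum_iQ_i$, use $\sum_i1/d(c,i)\le C\ln N$ and $\sum_c\sigma_t(c)/(m_tm_{t+1})=N\kappa_t$. ∎

The remaining term involves only positions far from $i$, and these are overwritten often.

**Lemma 4.6.** *For every $i$, $\sum_{t\ge1}E^*\phi_t^2\le C\gamma^4D$.*

*Proof.* By symmetry it suffices to treat the terms of $\phi_t$ with $j>i$. We may assume $i+\beta N<n$, since otherwise they vanish. Let $\Theta=i+\beta N/V$, where $V$ is uniform on $(0,1)$ and independent of everything else. Then $\Pr(\Theta<j)=(1-\beta/\rho_j)_+$ for $j>i$, and $\Theta$ has density at most $12\gamma/N$. By Jensen's inequality it suffices to bound $\sum_tE^*S_t^2/m_t^2$, where

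$$S_t=\sum_{j>\Theta}a_j\big(X_{t,j}-e_j(t)\big).$$

Fix $t$. For $-1\le u<t$, let $I_u$ be the set of positions $j>\Theta$ not overwritten at steps $u+1,\dots,t-1$. Telescoping at each position gives $S_t=\sum_{u=-1}^{t-1}Z_u$, where $Z_{-1}=-\sum_{j\in I_{-1}}a_je_j(0)$ and, for $u\ge0$,

$$Z_u=\sum_{j\in I_u\cap R(U_u)}a_j\big(Y_{u,j}-e_j(u)\big)-\sum_{j\in I_u}a_j\big(e_j(u+1)-e_j(u)\big).$$

For real $x\ge0$ define

$$\zeta_u(x)=\Big|\sum_{j>x}a_j\big(Y_{u,j}-e_j(u)\big)\Big|+\Big|\sum_{j>x}a_j\big(e_j(u+1)-e_j(u)\big)\Big|,$$

which vanishes for $x\ge n$. The second sum equals $E_{Mp(u)}[g(f-m_u)]/m_u$ for a function $0\le g\le f$, so its absolute value is at most $m_u(\sqrt{v_u}+v_u)$. Together with Claim 4.2, this gives

$$\frac1N\int_0^NE\zeta_u(x)^2dx\le2m_u^2\big(v_u+(\sqrt{v_u}+v_u)^2\big)\le6\kappa_um_{u+1}^2.\tag{9}$$

Let $\mathcal A_u$ be the event that none of $U_{u+1},\dots,U_{t-1}$ lies in $[i,i+\beta N]$. Off this event, $I_u$ is empty. On it, both sums in $Z_u$ run over intervals. Their left endpoints are among $\Theta$ and $U_u$, and their common right endpoint is $n$ or one of the later cuts. Thus

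$$Z_u^2\le3\cdot\mathbf 1_{\mathcal A_u}\Big(\zeta_u(\Theta)^2+\sum_{h=u}^{t-1}\zeta_u(U_h)^2\Big).$$

Put $k=t-u$, and evaluate each of the $k+1$ terms by successive conditioning, starting from the last step. The argument of $\zeta_u$ has conditional density at most $12\gamma/N$, even given $Y_u$. Each of the other cuts occurring in $\mathcal A_u$ contributes a factor of at most $1-\eta\beta$. By (9),

$$E^*Z_u^2\le C\gamma k(1-\eta\beta)^k\kappa_um_t^2.$$

This also holds for $u=-1$ if we set $\kappa_{-1}=1$. Minkowski's inequality and Young's convolution inequality now give

$$\sum_t\frac{E^*S_t^2}{m_t^2}\le C\gamma\Big(\sum_{k\ge1}\sqrt k\,(1-\eta\beta)^{k/2}\Big)^2\sum_{u\ge-1}\kappa_u\le C\gamma\beta^{-3}D.\qquad∎$$

**Theorem 4.7.** *Let $M$ be crossover, and let $\Lambda=1+\ln\min(L/A,\,4n/\epsilon)$, with $L/0=\infty$. Then*

$$T_\epsilon\le C\,\frac n\epsilon\left(\ln\frac1\delta+\Big(1+\ln\frac L{m_0}\Big)\big(\Lambda\ln N+\Lambda^5\big)\right).$$

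*In particular, $T_\epsilon=O\big(\frac n\epsilon\ln\frac1\delta\,\ln^5\frac{4n}\epsilon\big)$ for every $f$, and $T_\epsilon=O\big(\frac n\epsilon\ln\frac n\delta\big)$ if $L/A$ is bounded.*

*Proof.* Suppose $T\ge1$ and $m_T<(1-\epsilon)L$. Call $i$ *significant* if $a_i\ge\epsilon L/(2n)$. For such an $i$, put $g_t=a_i(1-e_i(t))$, so that $f(X_t)=m_t(1+y_t)+g_t$. Then

$$f(X_t)\,e^{-g_t/(2L)}\ge f(X_t)-\frac{g_t}2\ge\max\Big\{m_t(1+y_t),\,A+\frac{a_i}2\Big\}\ge m_te^{\ell(y_t)}.$$

In Claim 4.1 with $b=1$, setting the bits of $X_0$ other than $i$ to zero can only decrease the product. So can replacing $m_{u-1}$ by $m_u$. Hence

$$1\ge e_i(T)\ge\delta\exp\Big(\frac1{2L}\sum_{t=1}^Ta_i\big(1-e_i(t)\big)-J_i\Big).$$

For each $t\le T$, the sum of $a_i(1-e_i(t))$ over the significant positions is at least $\epsilon L/2$. Taking logarithms, summing over these positions, and applying Lemmas 4.4–4.6, we obtain

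$$\epsilon T/4\le n\ln(1/\delta)+CnD(\gamma\ln N+\gamma^5).$$

The two special cases follow from $m_0\ge\max(A,\delta L)$. ∎

### 4.3. A Lower Bound

To show that the factor $\ln n$ is needed, we interleave slightly useful bits with harmful ones. Selection then removes most of the useful bits before crossover can free them.

Let $n\ge1023$, and put $k=\lfloor N/1024\rfloor$, $a=1/(4k)$ and $b=4\epsilon/k$. Thus $256/N\le a\le512/N$. Assume $\epsilon\le\epsilon_0$, where the absolute constant $\epsilon_0$ is so small that $28\epsilon\le1$, $b\le a/8$ and $\chi:=28bN\le1/8$. Only positions $1,\dots,2k$ will be considered. Let

$$f(s)=\frac34+a\sum_{j\le2k,\ j\text{ odd}}s_j+b\sum_{j\le2k,\ j\text{ even}}s_j,\qquad L=1+4\epsilon.$$

The initial population gives probability $1-\delta_0$ to the string $1010\ldots$ and probability $\delta_0$ to its complement, where $\delta_0$ is a small absolute constant chosen below. Call a bit *foreign* if it agrees with the complement, and let $x_j(t)$ be the frequency of the foreign bit at $j$. The fitness of a string is 1, minus $a$ for each odd foreign bit, plus $b$ for each even foreign bit. In particular,

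$$m_t\ge1-h_t\ge e^{-2h_t},\qquad\text{where } h_t=a\sum_{j\text{ odd}}x_j(t)\le\tfrac14.$$

Follow the unsteered lineage of the foreign bit at $i\le2k$. It starts from the all-foreign string. Let $[i-l_u,i+r_u]$ be the part of $[1,2k]$ that has never been overwritten in $X_u$, and let $G_u$ count the even foreign bits of $X_u$ outside this interval.

Put $\alpha_i=-a/2$ for odd $i$, and $\alpha_i=b$ for even $i$. The interval contributes at most $\alpha_i-\frac a8(l_u+r_u)$ to $f(X_u)-1$. Indeed, for odd $i$ it contains at least $\frac12+\frac14(l_u+r_u)$ odd positions and at most $l_u+r_u$ even ones. For even $i$ it contains at least $\frac12(l_u+r_u)$ odd positions and at most $1+l_u+r_u$ even ones. By Claim 4.1 and $f\le e^{f-1}$,

$$x_i(t)\le\delta_0\exp\Big(\alpha_it+2\sum_{u<t}h_u\Big)E(\Pi_1\Pi_2),\tag{10}$$

where

$$\Pi_1=\exp\Big(-\frac a8\sum_{u=1}^t(l_u+r_u)\Big),\qquad\Pi_2=\exp\Big(b\sum_{u=1}^tG_u\Big).$$

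**Claim 4.8.** $E\,\Pi_1\le2\big(1+\frac N{t+1}\big)^{7/4}\big(i(2k+1-i)\big)^{-7/8}$.

*Proof.* Let $V_u=((l_u+1)(r_u+1))^{-7/8}$. In one step at most one of $l_u,r_u$ changes, and each smaller value is taken with probability $1/N$. Since $\sum_{d=1}^r((r+1)/d)^{7/8}\le16r$, the conditional mean of $V_{u+1}/V_u$ is at most

$$1+16(l_u+r_u)/N\le e^{a(l_u+r_u)/16}.$$

So $Z_t=V_t\exp\big(-\frac a{16}\sum_{u<t}(l_u+r_u)\big)$ is a supermartingale, with $Z_0=(i(2k+1-i))^{-7/8}$. As $l_u+r_u$ is nonincreasing and $a(l_0+r_0)\le1/2$,

$$\Pi_1\le2Z_tV_t^{-1}e^{-(t+1)(l_t+r_t)/N}\le2Z_t\Big(1+\frac N{t+1}\Big)^{7/4}.$$

The last step uses $r+1\le(1+\frac N{t+1})e^{(t+1)r/N}$ for $r=l_t$ and $r=r_t$. ∎

**Claim 4.9.** *We have $E\,\Pi_2^7\le\exp\big(1+\sum_{u<t}h'_u\big)$, where*

$$h'_u=40b\sum_{j\text{ even},\ j\ne i}x_j(u)\Big(\frac n{|j-i|}\Big)^{1/8}.$$

*Proof.* Let $\Phi_u$ be the sum of $\chi/|j-i|$ over the positions counted by $G_u$, so that $\Phi_0=0$. Suppose step $u$ removes $\Phi^-$ from this sum and adds $\Phi^+$. Then

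$$e^{\Phi^+-\Phi^-}\le1-(1-e^{-\Phi^-})+(e^{\Phi^+}-1).$$

A cut with $d(c,i)=d$ overwrites all positions on its side at distance at least $d$. Those at distances in $[d,2d)$ contribute at most $\chi\le1$ to $\Phi^-$, and a position at distance $d'$ belongs to at least $d'/2$ such ranges. Since $1-e^{-z}\ge z/2$ on $[0,1]$, conditionally on the past,

$$E(1-e^{-\Phi^-})\ge\frac{\chi G_u}{4N}=7bG_u.$$

For the same cut, $\Phi^+\le\chi\ln(en/d)$, so $e^{\Phi^+}-1\le\Phi^+(en/d)^{1/8}$. Therefore

$$E(e^{\Phi^+}-1)\le\sum_{j\text{ even},\ j\ne i}\frac{\chi x_j(u)}{N|j-i|}\sum_{d=1}^{|j-i|}\Big(\frac{en}d\Big)^{1/8}\le h'_u.$$

Thus $\exp\big(\Phi_t+\sum_{u<t}(7bG_u-h'_u)\big)$ is a supermartingale. The claim follows from $\Phi_t\ge0$ and $7bG_t\le28\epsilon\le1$. ∎

**Theorem 4.10.** *There are absolute constants $c,\epsilon_0,\delta_0>0$ such that, for $n\ge1023$ and $\epsilon\le\epsilon_0$, the above system has $T_\epsilon\ge c\,\frac n\epsilon\ln n$.*

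*Proof.* Since $\Pi_1\le1$, Hölder's inequality gives $E(\Pi_1\Pi_2)\le(E\Pi_1)^{6/7}(E\Pi_2^7)^{1/7}$. By (10) and the two claims,

$$x_i(t)\le C\delta_0e^{\alpha_it}\Big(1+\frac N{t+1}\Big)^{3/2}\big(i(2k+1-i)\big)^{-3/4}\exp\sum_{u<t}(2h_u+h'_u).\tag{11}$$

We show by induction on $t\le t^*=\ln N/(2b)$ that the last sum is at most 1 for every $i$. First,

$$\sum_j\big(j(2k+1-j)\big)^{-3/4}\le CN^{-1/2},\qquad\sum_{j\ne i}\big(j(2k+1-j)\big)^{-3/4}\Big(\frac n{|j-i|}\Big)^{1/8}\le CN^{-1/2},$$

the second by Hölder's inequality with exponents $6/5$ and $6$. Applying (11) and the induction hypothesis at the times $u<t$, we get

$$\sum_{u<t}(2h_u+h'_u)\le C\delta_0N^{-1/2}\sum_{u<t}\Big(1+\frac N{u+1}\Big)^{3/2}\big(ae^{-au/2}+be^{bu}\big).$$

The terms with $u<N$ contribute at most $C\delta_0\sum_u(u+1)^{-3/2}$. The others contribute at most $C\delta_0N^{-1/2}(1+e^{bt^*})$. The total is at most $C\delta_0$, which completes the induction if $\delta_0$ is small.

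At $t=\lfloor t^*\rfloor\ge N$, inequality (11) gives $\sum_{j\text{ even}}x_j(t)\le C\delta_0$. This is at most $1/2$ for small $\delta_0$. Hence $L-m_t\ge bk/2=2\epsilon>\epsilon L$, and so $T_\epsilon\ge t^*=k\ln N/(8\epsilon)$. ∎

Combining Theorems 3.5, 4.7 and 4.10, we obtain:

**Corollary 4.11.** *For crossover, $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$, the maximum of $T_\epsilon$ over all $p(0)$ and all linear functions with $A\ge L/2$ is $\Theta\big(\frac n\epsilon\ln\frac n\delta\big)$.* ∎

## 5. CONCLUSION

One mating per generation is enough to optimize every linear function at a nearly optimal rate, with either of the two standard operators. The operators differ in how well they protect a good bit from its initial surroundings. Under bitwise independent mating the bit keeps at least an eighth of its frequency, while under crossover it may keep only a fraction of order $n^{-3/2}$. This difference requires a correlated start: from basic populations, all mask operators have the same worst case to leading order.

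For crossover with $A$ much smaller than $L$, our upper and lower bounds still differ by logarithmic factors, and the exact order is left open. All the results concern infinite populations, and we have not determined how large a finite population must be to attain the same rates.
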